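# Good prophets need only be stable on average

Claude

*Autonomous unpublished manuscript*

In online decision-making with exchangeable actions, loss independent of the horizon is known to be attainable when the hindsight optimum is Lipschitz in the arrival counts. This condition holds for linear programs, but a single volume discount can destroy it. We ask how much stability is actually needed, and show that stability on average is enough. For i.i.d. arrivals of finitely many types, *every* offline rule can be imitated online. The laws of the online and offline solutions are within Wasserstein distance $O(\mathrm{AS})$, where $\mathrm{AS}$ is the expected change in the offline solution when one arrival is redrawn. The bound needs neither convexity nor continuity, and it carries no factor depending on the horizon $T$.

We use this to characterize uniform loss for all continuous piecewise-linear objectives. The optimal loss is $O(1)$ if some choice of optimal solutions is continuous at a single point, the arrival distribution, and it is $\Theta(\sqrt T)$ otherwise. In particular, a unique fluid optimum always gives uniform loss, even when the optimum jumps arbitrarily close to it. The positive result survives when the distribution is unknown and the horizon is announced late. For semialgebraic objectives, $\alpha$-Hölder stability at one point gives loss $O(T^{(1-\alpha)/2})$, and this exponent is sharp.

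## 1 INTRODUCTION

Banerjee and Freund (2025) study a controller who sees $T$ random arrivals from a finite set of types and answers each with an irrevocable action. The cost depends only on the final type-action counts. They obtain *uniform loss*: the expected excess cost over a prophet who knows all arrivals is bounded independently of $T$.

Their guarantee rests on a stability property of the offline problem (their Proposition 1(ii)). Changing one arrival must move the optimal solution by at most a constant $\delta$. They also give a nonconvex example in which this property fails and the loss has order $\sqrt T$, and they take it as evidence that dependence on $\delta$ is unavoidable.

How stable does the prophet really have to be? The question arises already in payment routing, the application that motivated their model, because volume discounts make the cost nonconvex.

**Example 1.1.** Payments of types $0,1,2$ arrive with probabilities $p_0,p_1,p_2$. Type 1 must go to firm A and type 2 to firm B. Type 0 may go to either firm or be processed in-house. In-house processing is free for $T/3$ payments and costs 2 for each further one. Each firm charges 1 per payment, and the firm with the larger final volume refunds half of its charges. In terms of the three volumes, the cost is
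$$2(V_H-T/3)^+ + V_A+V_B-\tfrac12\max\{V_A,V_B\}.$$

Given arrival counts $N$, the prophet sends the whole overflow $(N_0-T/3)^+$ to A if $N_1>N_2$, and to B if $N_2>N_1$. Let $p=(1/3,1/3,1/3)$. Even within the typical range of $N$, one arrival can change order $\sqrt T$ of the prophet's decisions. Nevertheless, uniform loss is attainable. If instead $p_1=p_2<1/3$, the optimal loss is $\Theta(\sqrt T)$.

Our contributions are as follows.

**Average sensitivity.** We replace the worst-case constant $\delta$ by the *expected* effect of redrawing one arrival. Theorem 2.1 turns any offline rule into an online policy, at a cost proportional to this average sensitivity. The policy does not look at the objective, and its guarantee holds for all Lipschitz objectives at once. In Example 1.1 with uniform $p$, a jump of order $\sqrt T$ occurs with probability of order $1/\sqrt T$, so the average sensitivity is bounded.

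**Stability at one point.** For semialgebraic objectives, we bound the average sensitivity by comparing optimal solutions with a single fluid optimum. Jumps between neighboring inputs need not be controlled. This gives the sharp rate in Theorem 2.2.

**An exact characterization.** For piecewise-linear objectives, Theorem 2.3 gives a necessary and sufficient condition for uniform loss and excludes all rates between $1$ and $\sqrt T$.

**Unknown distribution and horizon.** Theorem 2.4 shows that the same condition suffices under the information structure of Banerjee and Freund. It extends their uniform-loss conclusion from linear programs to every piecewise-linear instance for which that conclusion is true.

### 1.1 Related Work

**Uniform loss.** Jasin and Kumar (2012) obtained uniform loss for nondegenerate network revenue management. Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtained it without nondegeneracy. Balseiro and Xia (2022) treat concave welfare objectives. Li and Zhang (2026) give a first-order policy for general arrival models, with an analysis based on the linear programming sensitivity theorem of Mangasarian and Shiau (1987). All of these concern convex problems.

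The closest result is Theorem C.1 of Banerjee and Freund (2025), which permits nonconvex objectives but retains worst-case stability. Chen et al. (2022) allow nonconvex per-period decisions and obtain bounds of order $\sqrt T$. We know of no earlier general uniform-loss guarantee that covers discontinuous hindsight optima.

**Average sensitivity.** We borrow the term from Varma and Yoshida (2021). Dong and Yoshida (2023) convert offline algorithms of low average sensitivity into online learners; see also Sakaue and Yoshida (2026). Their learner chooses a fresh solution in each round, and their regret bound sums sensitivities over the rounds. Here all actions accumulate into one irrevocable solution, and the sensitivity is paid once.

**Techniques.** Playing the action with the largest planned remainder comes from Vera and Banerjee (2021). Bounding the value of information by a causal coupling appears in Acciaio et al. (2020), and our step-by-step coupling follows Marton (1996). Lemma 3.1 uses a stopping argument in the style of Gundy's (1968) martingale version of the Calderón–Zygmund decomposition. Lemma A.1 is a multinomial analogue of classical $L^1$ Poincaré inequalities (Bobkov and Houdré 1997).

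## 2 PRELIMINARIES

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm, both taken entrywise. Distances and Lipschitz constants refer to $\ell_1$ unless stated otherwise. We set $\bar t=T-t$.

**Arrivals and actions.** Types $\theta_1,\dots,\theta_T\in[k]$, with $k\ge2$, are i.i.d. with law $p$, and $\beta=\min_\theta p_\theta>0$. The vector $N(t)$ counts the first $t$ arrivals, and $N=N(T)$. A policy, possibly randomized, answers each arrival with an action in $[\ell]$ before seeing the next. Dummy actions accommodate types with fewer choices. The matrix $x(t)$ holds the type-action counts. If $M$ maps a matrix to its row sums, then $Mx(t)=N(t)$.

**Objective function.** Let $\Delta\subset\mathbb R^k$ and $\mathcal X\subset\mathbb R^{k\times\ell}$ be the probability simplices. An objective is a $\lambda$-Lipschitz function $f$ on $\mathcal X$, extended by $f(Tx)=Tf(x)$. It is *piecewise linear* if $\mathcal X$ is a finite union of polytopes on each of which $f$ is affine. It is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. The linear programming objectives of Banerjee and Freund are convex and piecewise linear.

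**Performance benchmark.** Let $v(q)=\min\{f(x):x\ge0,\ Mx=q\}$, and let $X^*(q)$ be the set of minimizers. The points of $X^*(p)$ are the *fluid optima*. Put $r(x)=f(x)-v(Mx)$. Row sums can be changed from $q$ to $q'$ by moving a distance $|q-q'|$. Hence, on $T\mathcal X$, the function $r$ is $2\lambda$-Lipschitz and $0\le r\le2\lambda T$.

The loss of a policy is $\mathbb E\,r(x(T))$. We write $\mathcal L_T$ for the least loss of a policy that knows $f$, $p$ and $T$.

**Plans.** A *plan* $\phi$ assigns to each possible value $n$ of $N$ a real matrix $\phi(n)\ge0$ with $M\phi(n)=n$. It is *optimal* if always $\phi(n)\in X^*(n)$. Let $\tilde N$ be obtained from $N$ by redrawing one arrival independently. The *average sensitivity* of $\phi$ is
$$\mathrm{AS}(\phi)=\mathbb E\,|\phi(N)-\phi(\tilde N)|.$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $T$, $p$ and plan $\phi$, there is a policy, depending only on these, whose output can be coupled with a copy $N'$ of $N$ so that*
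$$\mathbb E\,|x(T)-\phi(N')|\le C\ell\sqrt k\,\beta^{-3/2}\,\mathrm{AS}(\phi).$$
*Consequently, for every $\lambda$-Lipschitz objective,*
$$\mathbb E f(x(T))\le\mathbb E f(\phi(N))+C\lambda\ell\sqrt k\,\beta^{-3/2}\,\mathrm{AS}(\phi).$$

In the remaining theorems, constants may depend on the instance but not on $T$.

**Theorem 2.2.** *Let $f$ be semialgebraic and $\alpha\in[0,1]$. Suppose some $a\in X^*(p)$ satisfies $\operatorname{dist}(a,X^*(q))\le K|q-p|^\alpha$ for all $q\in\Delta$. Then $\mathcal L_T=O(T^{(1-\alpha)/2})$. For every rational $\alpha\in(0,1)$, some such instance has $\mathcal L_T=\Theta(T^{(1-\alpha)/2})$.*

Call $a\in X^*(p)$ an *anchor* if $\operatorname{dist}(a,X^*(q))\to0$ as $q\to p$ in $\Delta$. An anchor exists exactly when some selection of optimal solutions is continuous at $p$.

**Theorem 2.3.** *Let $f$ be piecewise linear. If $p$ has an anchor, then $\mathcal L_T=O(1)$. Otherwise $\mathcal L_T=\Theta(\sqrt T)$. In both cases, $1+\mathcal L_T$ has the same order as the least average sensitivity of an optimal plan.*

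**Theorem 2.4.** *Let $f$ be piecewise linear and $\epsilon>0$. Suppose $p$ is unknown, and $T$ is announced with at least $T^{1/2+\epsilon}$ periods remaining. One policy, depending only on $f$ and $\epsilon$, has loss $O(1)$ at every positive $p$ that has an anchor.*

**Examples.** If $f$ is convex and piecewise linear, every fluid optimum is an anchor (Mangasarian and Shiau 1987). For any $f$, a unique fluid optimum is an anchor, by compactness. In Example 1.1, an anchor fails to exist exactly when $p_1=p_2<1/3$.

## 3 ALGORITHMIC FRAMEWORK

Our policy simulates a prophet who faces an imaginary arrival sequence. The prophet keeps its solution secret until that solution is in danger of becoming unreachable, and then sounds an alarm and reveals it. We show that the alarm comes late, and that silence says little about the next arrival. The imaginary sequence can therefore be made to agree with the real one in almost every period before the alarm. The lemmas are proved in Appendix A.

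### 3.1 The alarm

Fix a plan $\phi$, abbreviate $\mathrm{AS}=\mathrm{AS}(\phi)$, and set $\eta=\beta/(2\ell)$. Consider an i.i.d. sequence with filtration $(\mathcal F_t)$, and put
$$X=\phi(N),\qquad Y_t=\mathbb E[X\mid\mathcal F_t].$$
Let $S$ be the largest $\bar t$ for which $\|X-Y_t\|>\eta\bar t$, with $S=0$ if there is none.

**Lemma 3.1.** $\mathbb E\sqrt S\le C\,\mathrm{AS}/(\eta\sqrt\beta)$ *for an absolute constant $C$.*

We smooth the threshold in the definition of $S$ to limit what the alarm reveals. For $0\le t<T$ and a matrix $z$, define
$$b_t(z)=\max_{u\le t}\sqrt{\bar u}\left(\frac{\|z-Y_u\|}{\eta\bar u}-1\right)^{+},\qquad H_t(z)=\min\left\{1,\frac{b_t(z)^2}{\bar t}\right\}.$$
Let $U$ be uniform on $(0,1]$ and independent of the arrivals. The *alarm time* $\sigma$ is the first $t<T$ with $H_t(X)\ge U$, or $T$ if there is none. It depends on the future through $X$.

Since $H_t$ is nondecreasing in $t$, the definitions give
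$$\mathbb P(\sigma\le t\mid\mathcal F_T)=H_t(X),\qquad \bar\sigma\le S,\qquad \|X-Y_t\|<2\eta\bar t\ \text{ for }t<\sigma. \tag{1}$$

Let $X^{(i)}$ be the value of $X$ after arrival $i$ is redrawn. The total influence of the next arrival on the alarm is
$$J=\sum_{t=0}^{T-1}\mathbb E\,\big|H_t(X)-H_t(X^{(t+1)})\big|.$$

**Lemma 3.2.** $J\le6\,\mathrm{AS}/\eta$.

An alarm that sees the future might select unusual futures. The same quantity controls this effect. Let $\xi_t=N-N(t)-\bar tp$.

**Lemma 3.3.** $\mathbb E\|\xi_\sigma\|\le1+\sqrt2\,J+3\,\mathbb E\sqrt{\bar\sigma}$.

### 3.2 Imitating the prophet

Apply Section 3.1 to an imaginary sequence $\theta'_1,\dots,\theta'_T$ with counts $N'$. Thus $X$, $Y_t$, $\mathcal F_t$, $\xi_t$ and $\sigma$ now refer to that sequence. Algorithm 1 samples $(\theta',\sigma)$ gradually and keeps a ledger $x'$, initially zero.

> **ALGORITHM 1**
>
> **Before the alarm.** For $t=0,1,\dots$:
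>
> 1. Draw the indicator of $\{\sigma=t\}$ from its law given $\theta'_1,\dots,\theta'_t$ and $\sigma\ge t$. If $\sigma=t$, leave the loop.
> 2. Let $\pi_t$ be the law of $\theta'_{t+1}$ given $\theta'_1,\dots,\theta'_t$ and $\sigma>t$. Observe the real arrival $\theta_{t+1}$, and draw $\theta'_{t+1}$ using a maximal coupling of $p$ and $\pi_t$.
> 3. Play an action $j$ maximizing $(Y_t-x')_{\theta'_{t+1}j}$, and add one to $x'_{\theta'_{t+1}j}$.
>
> **At the alarm.** Draw the rest of $\theta'$ from its conditional law, and compute $X=\phi(N')$.
>
> **After the alarm.** On a real arrival $\theta$, play an action $j$ maximizing $(X-x')_{\theta j}$, and add one to $x'_{\theta j}$.

The algorithm uses exact conditional laws, and we make no claim about its running time.

**Proof of Theorem 2.1.** Each real arrival is independent of the past. So in step 2, $\theta'_{t+1}$ has law $\pi_t$ given the whole history, and $(\theta',\sigma)$ has the joint law of Section 3.1. In particular, $N'$ is a copy of $N$. Moreover, $\sigma$ is a stopping time for the controller, so the real arrivals after it are i.i.d. with law $p$.

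We first compare the output with the ledger. Bayes' rule gives
$$\mathbb P(\sigma>t\mid\mathcal F_t)\,\pi_{t,\theta}=p_\theta\,\mathbb P(\sigma>t\mid\mathcal F_t,\ \theta'_{t+1}=\theta).$$
Together with (1) and Jensen's inequality, this yields
$$\begin{aligned}
\mathbb P(\sigma>t,\ \theta_{t+1}\ne\theta'_{t+1})
&=\tfrac12\,\mathbb E\big[\mathbf 1_{\sigma>t}\,|\pi_t-p|\big]\\
&=\tfrac12\,\mathbb E\,\big|\mathbb E[H_t(X)\mid\mathcal F_{t+1}]-\mathbb E[H_t(X)\mid\mathcal F_t]\big|\\
&\le\tfrac12\,\mathbb E\,\big|H_t(X)-H_t(X^{(t+1)})\big|.
\end{aligned}$$
Each mismatch adds at most 2 to $|x-x'|$. Hence $\mathbb E|x(T)-x'(T)|\le J$.

We next compare the ledger with $X$. For $t<\sigma$, row $\theta$ of $Y_t-x'(t)$ sums to $\bar tp_\theta$. By (1), its largest entry is at least $\beta\bar t/\ell=2\eta\bar t>\|X-Y_t\|$. Step 3 therefore only increments entries that lie below the corresponding entries of $X$.

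After the alarm, the same is true in each row until that row dominates the row of $X$. Thus every final row satisfies either $x'\le X+1$ or $x'\ge X$ entrywise. In both cases, its distance from the row of $X$ is at most $2\ell$ plus the absolute difference of the row sums. So
$$|x'(T)-X|\le2k\ell+|Mx'(T)-N'|.$$

The vector $Mx'(T)-N'$ is the difference between the real and imaginary counts after $\sigma$. Centering both at $\bar\sigma p$ bounds its expected norm by $\sqrt k\,(\mathbb E\sqrt{\bar\sigma}+\mathbb E\|\xi_\sigma\|)$. By (1) and Lemma 3.3,
$$\mathbb E|x(T)-X|\le J+2k\ell+\sqrt k\,\big(1+\sqrt2\,J+4\,\mathbb E\sqrt S\big).$$
Now apply Lemmas 3.1 and 3.2. The constant terms are absorbed because
$$\mathrm{AS}\ge\mathbb E|N-\tilde N|=2(1-\|p\|^2)\ge2(k-1)\beta\ge k\beta.\qquad\square$$

### 3.3 From stability at one point to stability on average

A semialgebraic function crosses each level a bounded number of times along a line. Its total variation is therefore controlled by its range, whether or not it jumps.

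**Lemma 3.4.** *Let $\varphi:\Delta\to\mathcal X$ be semialgebraic, with $M\varphi(q)=q$ and $|\varphi(q)-\varphi(p)|\le K|q-p|^\alpha$ for all $q$, where $\alpha\in[0,1]$. Then the plan $n\mapsto T\varphi(n/T)$ has average sensitivity $O(T^{(1-\alpha)/2})$.*

**Proof of Theorem 2.2.** Let $\varphi(q)$ be the lexicographically first of the points of $X^*(q)$ nearest to $a$. This map is semialgebraic by the Tarski–Seidenberg theorem. Apply Lemma 3.4 and Theorem 2.1. Sharpness is Proposition 2 below. $\square$

Now let $f$ be piecewise linear. Fourier–Motzkin elimination shows that $v$ and $r$ are also piecewise linear. Triangulate $\mathcal X$ so that $r$ is affine on each simplex. Since $r\ge0$, its zero set $Z$ is a union of faces $Z_1,\dots,Z_m$ of the triangulation. For nonempty $I\subseteq[m]$, put
$$Z_I=\bigcap_{i\in I}Z_i,\qquad Q_I=\bigcup_{i\in I}MZ_i.$$
We say that $I$ *certifies* $p$ if $p\in MZ_I$ and $Q_I$ is a neighborhood of $p$ in $\Delta$.

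**Lemma 3.5.**

1. *There is $\kappa>0$ with $r(x)\ge\kappa\operatorname{dist}(x,Z)$ on $\mathcal X$.*
2. *If $p$ has an anchor, then some $I$ certifies $p$.*
3. *If $I$ certifies $p$, there is $K$ such that every $a\in Z_I$ with $Ma=p$ satisfies $\operatorname{dist}(a,X^*(q))\le K|q-p|$ for all $q\in\Delta$.*

**Proof of Theorem 2.3.** If there is an anchor, Lemma 3.5 lets us take $\alpha=1$ in the preceding proof. This gives an optimal plan with $\mathrm{AS}=O(1)$, and loss $O(1)$. Without an anchor, $\alpha=0$ gives $O(\sqrt T)$ for both quantities. Proposition 1 below gives $\mathcal L_T=\Omega(\sqrt T)$. Finally, Theorem 2.1 and $\mathrm{AS}\ge k\beta$ show that every optimal plan has $\mathrm{AS}=\Omega(1+\mathcal L_T)$. $\square$

### 3.4 Unknown distribution and horizon

The policy for Theorem 2.4 learns a certifying set, follows its anchor, and finishes with Algorithm 1. We may assume $\epsilon\le1/4$. Put $h=\lfloor T^{1/2+\epsilon}\rfloor$ and $t_0=T-h$, so that $T$ is known by period $t_0$.

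For each $I$ with $Z_I\neq\emptyset$, fix a Lipschitz semialgebraic map $a_I:\Delta\to Z_I$ with $Ma_I(q)=q$ on $MZ_I$. To construct one, triangulate $MZ_I$, lift its vertices to $Z_I$, interpolate, and precompose with Euclidean projection onto $MZ_I$. Let $\varphi_I(q)$ be the lexicographically first point of $X^*(q)$ nearest to $a_I(q)$. Fix an order on these sets $I$.

> **ALGORITHM 2** (whenever an instruction is undefined, act arbitrarily)
>
> **For $t\le t_0$:**
>
> 1. Set $\hat p_t=N(t)/t$. Let $I_t$ be the first $I$ such that $\operatorname{dist}(\hat p_t,MZ_I)\le t^{-1/4}$ and $Q_I$ contains all points of $\Delta$ within $2t^{-1/4}$ of $\hat p_t$.
> 2. Set $\hat a=a_{I_t}(\hat p_t)$. Call $(\theta,j)$ *eligible* if $\hat a_{\theta j}\ge t^{-1/8}$.
> 3. Play an eligible action $j$ maximizing $t\hat a_{\theta_tj}-x_{\theta_tj}(t-1)$.
>
> **After period $t_0$:**
>
> 4. Form $\hat x$ from $x(t_0)$ by moving the ineligible counts in each row to an eligible entry.
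> 5. For a count vector $R$ of $h$ arrivals, let $\psi(R)=T\varphi_{I_{t_0}}((N(t_0)+R)/T)-\hat x$ if this is nonnegative. Otherwise, let $\psi(R)$ assign every arrival to action 1.
> 6. Run Algorithm 1 with plan $\psi$, horizon $h$ and distribution $\hat p=\hat p_{t_0}$.

**Proof of Theorem 2.4.** We may assume that $T$ is large. Let $I$ be the first set certifying $p$, and let $a=a_I(p)$ have support $\Sigma$. By Lemma 3.5,
$$|\varphi_I(q)-a|\le\operatorname{dist}(a,X^*(q))+2|a_I(q)-a|\le C|q-p|. \tag{2}$$
By Lemma 3.4, the optimal plan $\phi(n)=T\varphi_I(n/T)$ has $\mathrm{AS}(\phi)=O(1)$.

*The first phase.* There is a constant $t_1$ such that, if $t\ge t_1$ and $|\hat p_t-p|\le t^{-1/4}$, exactly the certifying sets pass the test in step 1 and the eligible pairs are exactly $\Sigma$. Let $L$ be the last period $t\le t_0$ at which one of these two inequalities fails. Hoeffding's inequality gives $\mathbb P(L\ge t)\le Ce^{-c\sqrt t}$, so $\mathbb EL=O(1)$.

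Put $W=\max_{t\le t_0}|N(t)-tp|$. For $t>L$ we have $|t\hat a-ta|\le CW$, so the quantities compared in step 3 sum to at least $-CW$. The chosen entry therefore satisfies $x_{\theta j}(t)\le ta_{\theta j}+CW+1$. If $L<t_0$, it follows that $\hat x$ is supported on $\Sigma$ and
$$\hat x\le t_0a+CW+L+1\ \text{ entrywise},\qquad|\hat x-x(t_0)|\le2L. \tag{3}$$

*The second phase.* Outside an event of probability $o(T^{-2})$, we have $L\le\sqrt T$ and $W\le\sqrt T\log T$. Condition on such a history, denoted $\mathcal H$. Then $|\hat p-p|\le2T^{-1/2}\log T$.

Call $R$ *typical* if $|R-hp|\le\sqrt h\log T$. Under both $p$ and $\hat p$, this fails with probability $o(T^{-2})$. For typical $R$, (2) gives $\phi(N(t_0)+R)\ge Ta-C\sqrt T\log T$ entrywise. Since $h\gg\sqrt T\log T$ and $\hat x$ vanishes off $\Sigma$, (3) gives $\phi(N(t_0)+R)\ge\hat x$. Thus $\hat x+\psi(R)=\phi(N(t_0)+R)$, which is optimal.

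The log-likelihood ratio between $\hat p$ and $p$ of a sequence with typical counts is
$$O\big(\sqrt h\log T\,|\hat p-p|+h|\hat p-p|^2\big)=o(1).$$
This remains true if one redrawn arrival is appended. Changing measure, and bounding the contribution of atypical counts trivially, we get
$$\mathrm{AS}_{\hat p}(\psi)\le2\,\mathbb E_p\big[|\phi(N)-\phi(\tilde N)|\ \big|\ \mathcal H\big]+o(1),$$
where the last arrival is the one redrawn.

Let $y$ be the output of step 6. Since $r\ge0$, a second change of measure and Theorem 2.1 give
$$\mathbb E_p\,r(\hat x+y)\le2\,\mathbb E_{\hat p}\,r(\hat x+y)+o(1)\le C\,\mathrm{AS}_{\hat p}(\psi)+o(1).$$
Finally, $r(x(T))\le r(\hat x+y)+4\lambda L$ by (3). Averaging over histories bounds the loss by $C\,\mathrm{AS}(\phi)+4\lambda\,\mathbb EL+o(1)=O(1)$. $\square$

## 4 IMPOSSIBILITY RESULTS

We show that an anchor is necessary, that the Hölder rate is sharp, and that Theorem 2.1 requires knowledge of $p$.

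**No anchor.** Late in the horizon, the controller is confined to a small part of $\mathcal X$. Without an anchor, every such part is wrong for some direction of the remaining noise.

**Proposition 1.** *If $f$ is piecewise linear and $p$ has no anchor, then $\mathcal L_T=\Omega(\sqrt T)$.*

*Proof.* By Lemma 3.5, no set certifies $p$. Let $Z_0=\{x\in\mathcal X:Mx=p\}$. By compactness, there is $\gamma\in(0,1/2)$ such that any subfamily of $Z_0,\dots,Z_m$ whose members all lie within $3\gamma$ of one point of $\mathcal X$ has nonempty intersection.

Let $t=T-\lfloor\gamma T\rfloor$. With probability at least $1/2$, we have $|N(t)-tp|\le2\sqrt{kT}$. Condition on such a history, and put
$$y=x(t)/t,\qquad I=\{i\ge1:\operatorname{dist}(y,Z_i)\le3\gamma\}.$$
Every continuation satisfies $|x(T)/T-y|\le2\gamma$. If $I$ is empty, Lemma 3.5 gives $r(x(T))\ge\kappa\gamma T$. Otherwise it gives
$$r(x(T))\ge\kappa T\min\{\gamma,\ \operatorname{dist}(N/T,Q_I)\}. \tag{4}$$

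For large $T$, the point $y$ is within $3\gamma$ of $Z_0$, so $p\in MZ_I$. Hence $Q_I$ is not a neighborhood of $p$. Let $\mathcal C_I$ be the union of the tangent cones at $p$ of the polytopes $MZ_i$, $i\in I$. Then $Q_I\subseteq p+\mathcal C_I$, with equality near $p$. So the closed cone $\mathcal C_I$ misses some ball $B(w_I,2\rho)$ in the hyperplane $\{w:\sum_\theta w_\theta=0\}$. There are finitely many sets $I$, so one $\rho>0$ serves for all of them.

The covariance of an arrival is nondegenerate on this hyperplane. Apply the central limit theorem to the last $\lfloor\gamma T\rfloor$ arrivals. The event $(N-Tp)/\sqrt T\in B(w_I,\rho)$ has conditional probability bounded away from zero, uniformly over the histories considered. On this event, (4) is at least $\kappa\rho\sqrt T$ for large $T$. $\square$

**Hölder optima.** Together with Lemma 3.4, the next instance also shows that the linear dependence on $\mathrm{AS}$ in Theorem 2.1 cannot be improved.

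**Proposition 2.** *Let $k=\ell=2$ and $p=(1/2,1/2)$, and let $\alpha\in(0,1)$ be rational. Let $w(x)$ and $u(x)$ be the differences of the row sums and of the column sums of $x$, respectively. The objective $f=\big|\operatorname{sgn}(u)|u|^{1/\alpha}-w\big|$ on $\mathcal X$ satisfies the hypothesis of Theorem 2.2 and has $\mathcal L_T=\Omega(T^{(1-\alpha)/2})$.*

*Proof.* Split both rows in proportions $(1\pm u)/2$, with $u=\operatorname{sgn}(w)|w|^\alpha$. This gives cost zero and verifies the hypothesis.

At scale $T$, the cost is $|g(u)-w|$, where $g(u)=T\operatorname{sgn}(u)|u/T|^{1/\alpha}$. On the interval where $|g|\le5\sqrt T$, the slope of $g$ is at most $\mu=\alpha^{-1}(5/\sqrt T)^{1-\alpha}$. Set $s=\lfloor1/(4\mu^2)\rfloor=\Theta(T^{1-\alpha})$.

With probability at least $3/4$, we have $|w|\le2\sqrt T$ at time $T-s$. Fix such a history and the policy's random seed. Let $\omega$ be the remaining change in $w$. For large $T$, each event $E_\pm=\{\sqrt s\le\pm\omega\le2\sqrt s\}$ has probability at least $1/10$.

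Suppose each event contained a continuation of cost below $\sqrt s/2$. The two final values of $g(u)$ would lie in $[-5\sqrt T,5\sqrt T]$ and differ by more than $\sqrt s$. But the two values of $u$ differ by at most $2s$, and $2s\mu\le\sqrt s$. This is a contradiction, so the cost is at least $\sqrt s/2$ throughout one of the events. $\square$

**Unknown distribution.** The constant in Theorem 2.4 cannot be bounded in terms of average sensitivity. We show this with the unstable example of Banerjee and Freund, writing its budget as a penalty.

**Proposition 3.** *There are a piecewise-linear $f$ and, for each large $T$, two distributions with $\beta\ge1/3$ such that the following holds. An optimal plan has $\mathrm{AS}=O(1)$ under both, yet a policy that is not told which distribution holds loses $\Omega(T^{2/3})$ under one of them.*

*Proof.* Arrivals of two types are accepted or rejected. With $y_i$ acceptances of type $i$, let
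$$f=-\max\{y_1,y_2\}+2(y_1+y_2-T/2)^+.$$
Accepting $T/2$ arrivals of the majority type is optimal. Moreover, $r\ge\min\{y_1,y_2\}$ and $r\ge T/2-\max\{y_1,y_2\}$.

Let $d=T^{2/3}$ and $p_1=1/2\pm d/T$. A redraw changes the majority with probability $O(e^{-cT^{1/3}})$, and otherwise moves this plan by at most 2. So $\mathrm{AS}=O(1)$.

Let $t=\lceil12d\rceil$. The two laws of the first $t$ arrivals have bounded relative entropy. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (see Tsybakov 2009) gives
$$\mathbb P_+(y_1(t)<d)+\mathbb P_-(y_1(t)\ge d)\ge c>0.$$

Under $\mathbb P_+$, with probability $1-o(1)$ we have $N_1(t)\ge5d$, $N_1\le T/2+2d$ and $N_2\le T/2-d/2$. Then $y_1(t)<d$ forces $\max\{y_1,y_2\}\le T/2-d/2$, so $r\ge d/2$.

Under $\mathbb P_-$, with probability $1-o(1)$ we have $N_1\le T/2-d/2$. Then $y_1(t)\ge d$ forces either $\min\{y_1,y_2\}\ge d$ or $\max\{y_1,y_2\}\le T/2-d/2$. Again $r\ge d/2$. $\square$

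## A OMITTED PROOFS

### A.1 A Poincaré inequality

**Lemma A.1.** *Let $R$ count $s\ge1$ arrivals, and let $\tilde R$ be obtained by redrawing one of them. Every vector-valued function $F$ satisfies*
$$\mathbb E|F(R)-\mathbb EF(R)|\le2\sqrt{s/\beta}\ \mathbb E|F(R)-F(\tilde R)|.$$

*Proof.* Summing over coordinates reduces the claim to scalar $F$. Let $g=\operatorname{sgn}(F-\mathbb EF)$, and let $F_i$ and $g_i$ be the Doob martingales of $F(R)$ and $g(R)$. Then
$$\mathbb E|F-\mathbb EF|=\operatorname{Cov}(F,g)=\sum_{i=1}^s\mathbb E\big[(F_i-F_{i-1})(g_i-g_{i-1})\big].$$
Jensen's inequality gives $\mathbb E|F_i-F_{i-1}|\le\mathbb E|F(R)-F(\tilde R)|$.

Let $Q$ count the last $n=s-i+1$ arrivals. Conditioning arrival $i$ to be $\theta$ multiplies the law of $Q$ by the density $Q_\theta/(np_\theta)$. Since $|g|\le1$,
$$|g_i-g_{i-1}|\le\max_\theta\mathbb E\left|\frac{Q_\theta}{np_\theta}-1\right|\le(n\beta)^{-1/2}.$$
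Sum over $n=1,\dots,s$. $\square$

### A.2 Proofs of Lemmas in Section 3

**Proof of Lemma 3.1.** Define the nonnegative martingale $G_t=\mathbb E[\,|X-X^{(T)}|\mid\mathcal F_t]$, so that $G_0=\mathrm{AS}$. For $t<T$, exchangeability lets us replace $X^{(T)}$ by $X^{(t+1)}$ in this formula. Hence $\mathbb E[\,|Y_{t+1}-Y_t|\mid\mathcal F_t]\le G_t$. Each type has probability at least $\beta$, so also $|Y_{t+1}-Y_t|\le G_t/\beta$. These facts and Lemma A.1 give
$$\mathbb E\big[\|Y_{t+1}-Y_t\|^2\mid\mathcal F_t\big]\le\frac{G_t^2}{\beta},\qquad\mathbb E\big[\|X-Y_t\|\mid\mathcal F_t\big]\le2\sqrt{\bar t/\beta}\;G_t. \tag{5}$$

Set $c=\eta\sqrt\beta$. Let $\tau$ be the first $t<T$ with $G_t>c\sqrt{\bar t}$, or $T$ if there is none. Then $\sqrt{\bar\tau}\le G_\tau/c$, and $\mathbb EG_\tau=\mathrm{AS}$ by optional stopping. Let $S'$ be the largest $\bar t$ with $t<\tau$ and $\|Y_\tau-Y_t\|>\eta\bar t/2$, or zero if there is none. The triangle inequality gives
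$$\sqrt S\le\sqrt{\bar\tau}+\sqrt{2\|X-Y_\tau\|/\eta}+\sqrt{S'}.$$

The first term has mean at most $\mathrm{AS}/c$. By (5) and Jensen's inequality, the conditional mean of the second term given $\mathcal F_\tau$ is at most $(4\sqrt{\bar\tau}\,G_\tau/c)^{1/2}\le2G_\tau/c$. Its mean is therefore at most $2\,\mathrm{AS}/c$.

For the third term, let $n$ range over powers of two. If $n\le S'<2n$, then after time $(T-2n)^+$ the stopped martingale $Y_{t\wedge\tau}$ moves more than $\eta n/4$ from its value at that time. Doob's inequality and (5) give
$$\mathbb P(n\le S'<2n)\le\frac{16}{c^2n^2}\sum_{t:\,1\le\bar t\le2n}\mathbb E\big[G_t^2\mathbf 1_{t<\tau}\big].$$
Multiplying by $\sqrt{2n}$ and summing over $n$, we obtain
$$\mathbb E\sqrt{S'}\le\frac C{c^2}\sum_{t<T}\bar t^{\,-3/2}\,\mathbb E\big[G_t^2\mathbf 1_{t<\tau}\big]. \tag{6}$$

To bound this sum, use the potential
$$\Phi(g,s)=\frac{g\,c\sqrt s}{g+c\sqrt s},\qquad\Phi(g,0)=0.$$
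It is concave in $g$, nondecreasing in $s$, and lies in $[0,g]$. For $s\ge1$ and $0<g\le c\sqrt s$,
$$\Phi(g,s)-\Phi(g,s-1)=\frac{g^2c\,(\sqrt s-\sqrt{s-1})}{(g+c\sqrt s)(g+c\sqrt{s-1})}\ge\frac{g^2}{8c\,s^{3/2}}.$$
Concavity gives $\mathbb E\,\Phi(G_{t+1},\bar t-1)\le\mathbb E\,\Phi(G_t,\bar t-1)$. Telescoping now bounds the sum in (6) by $8c\,\Phi(G_0,T)\le8c\,\mathrm{AS}$. Hence $\mathbb E\sqrt{S'}\le8C\,\mathrm{AS}/c$. $\square$

**Proof of Lemma 3.2.** We first show that, on every sample path and for all $z,z'$,
$$\sum_{t<T}|H_t(z)-H_t(z')|\le\frac6\eta\,\|z-z'\|. \tag{7}$$
Parametrize the segment from $z$ to $z'$ by Euclidean length. Along it, $b_t$ is Lipschitz with constant $1/(\eta\sqrt{\bar t})$. So at almost every point, all the $b_t$ and $H_t$ are differentiable along the segment. At such a point, $H_t'=0$ if $H_t=1$, and otherwise $|H_t'|\le2b_t/(\eta\,\bar t^{\,3/2})$.

If some $H_t$ is below 1, let $t^*$ be the last such period and put $s=T-t^*$. For $t\le t^*$ we have $b_t\le b_{t^*}<\sqrt s$. Therefore
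$$\sum_t|H_t'|\le\frac{2\sqrt s}{\eta}\sum_{n\ge s}n^{-3/2}\le\frac6\eta.$$
Integrating along the segment proves (7).

The function $H_t(\cdot)$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pairs $(X,X^{(t+1)})$ and $(X,X^{(T)})$ have the same law. So $J=\mathbb E\sum_t|H_t(X)-H_t(X^{(T)})|$, and (7) gives $J\le6\,\mathrm{AS}/\eta$. $\square$

**Proof of Lemma 3.3.** Put $\rho_t=(\|\xi_t\|^2+\bar t+1)^{1/2}$ and $\zeta_{t+1}=e_{\theta_{t+1}}-p$. Then $\rho_T=1$, $\xi_t=\xi_{t+1}+\zeta_{t+1}$ and $\|\zeta_{t+1}\|^2\le2$. Concavity of the square root gives
$$\rho_t-\rho_{t+1}\le\frac{\rho_t^2-\rho_{t+1}^2}{2\rho_{t+1}}\le D_t+\frac3{2\sqrt{\bar t}},\qquad D_t=\frac{\langle\xi_{t+1},\zeta_{t+1}\rangle}{\rho_{t+1}}.$$
Sum over $\sigma\le t<T$ and use (1) to get
$$\mathbb E\|\xi_\sigma\|\le1+3\,\mathbb E\sqrt{\bar\sigma}+\sum_{t<T}\mathbb E[H_t(X)D_t].$$
The vector $\zeta_{t+1}$ is centered and independent of the pair $(H_t(X^{(t+1)}),\xi_{t+1})$. So $\mathbb E[H_t(X^{(t+1)})D_t]=0$. Subtracting these terms and using $|D_t|\le\sqrt2$ bounds the last sum by $\sqrt2\,J$. $\square$

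**Proof of Lemma 3.4.** Fix types $\theta\ne\theta'$, and let $F$ be one entry of the map $n\mapsto T\varphi(n/T)-T\varphi(p)$ on $T\Delta$. Let $R$ count $T-1$ arrivals. For $y\in\mathbb R$, let $B_y$ be the set of possible values $n$ of $R$ for which exactly one of $F(n+e_\theta)$ and $F(n+e_{\theta'})$ exceeds $y$. It suffices to bound
$$\mathbb E|F(R+e_\theta)-F(R+e_{\theta'})|=\int\mathbb P(R\in B_y)\,dy. \tag{8}$$

The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components (van den Dries 1998, Chapter 3). So $\{F>y\}$ meets each line in at most $D$ intervals, where $D$ does not depend on $y$, $T$ or the line. Hence $B_y$ has at most $2D$ points on each line parallel to $e_\theta-e_{\theta'}$.

Let $Q$ count $s$ arrivals, and put $\nu=Q_\theta+Q_{\theta'}$. Given the counts of the other types, $Q$ lies on one such line and $Q_\theta$ is binomial, with largest point mass at most $C/\sqrt{\nu+1}$. Since $\mathbb E(\nu+1)^{-1}\le1/(2\beta(s+1))$, Jensen's inequality gives
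$$\sup_{y,z}\ \mathbb P(z+Q\in B_y)\le C/\sqrt{s+1}. \tag{9}$$

Split the $T-1$ arrivals into two halves, whose centered counts $W_1,W_2$ are independent. Put $V_i=KT^{1-\alpha}(2|W_i|+2)^\alpha$. By hypothesis, $R\in B_y$ implies $|y|\le\max\{V_1,V_2\}$. For each $i$, condition on half $i$ and apply (9) to the other half. This bounds (8) by
$$\sum_{i=1}^2\int\mathbb P(|y|\le V_i,\ R\in B_y)\,dy\le\frac C{\sqrt T}\,(\mathbb EV_1+\mathbb EV_2).$$
Since $\mathbb EV_i=O(T^{1-\alpha/2})$, the right side is $O(T^{(1-\alpha)/2})$. $\square$

**Proof of Lemma 3.5.** For part 1, let $\mu$ be the barycentric weight that $x$ places on vertices outside $Z$. Then $\operatorname{dist}(x,Z)\le2\mu$, while $r(x)$ is at least $\mu$ times the least positive value of $r$ at a vertex. If there is no such vertex, then $Z=\mathcal X$ and the claim is trivial.

For part 2, let $a$ be an anchor and take $I=\{i:a\in Z_i\}$. Then $p\in MZ_I$. The other faces $Z_i$ are at positive distance from $a$. So for $q$ near $p$, a point of $X^*(q)$ nearest to $a$ lies in some $Z_i$ with $i\in I$. Thus $q\in Q_I$.

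For part 3, we use Hoffman's (1952) bound. For each polytope $P$ there is $K$ such that
$$\operatorname{dist}(a,\ P\cap M^{-1}q)\le K|Ma-q|\qquad\text{for all }a\in P,\ q\in MP.$$
Applied to $P=Z_i$ for $i\in I$, this proves the claim for $q\in Q_I$. Outside $Q_I$, the distance $|q-p|$ is bounded below, while $\operatorname{dist}(a,X^*(q))\le2$. Enlarging $K$ completes the proof. $\square$
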